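# The Complexity of Distributionally Robust Advance Purchase Contracts with Uncorrelated, Unpredictable and Independent Demands

Claude

*Autonomous unpublished manuscript*

An advance purchase contract fixes the deliveries of all $T$ periods before any demand is observed. We determine how hard it is to compute its worst-case expected cost from the mean and the variance of demand, under four nested assumptions on serial dependence. The answer alternates. For demands unrestricted in sign, the problem is polynomial under arbitrary dependence, strongly NP-hard for uncorrelated demands, polynomial for martingale-difference demands, and strongly NP-hard for independent or i.i.d. demands. Both hardness results hold for every fixed choice of positive rational unit costs, mean and standard deviation. They persist for non-negative demands and when an additive error of $T^{3/2-\varepsilon}$ is allowed, for any fixed $\varepsilon>0$. Without any complexity assumption, a semidefinite program that models either cost function to this accuracy has size $2^{T^{\Omega(1)}}$. With time-varying purchase prices, finding a near-optimal contract is NP-hard as well. For uncorrelated demands unrestricted in sign, an approximation scheme shows that the exponent $3/2$ is sharp.

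*Keywords*: Inventory management; distributionally robust optimization; computational complexity; semidefinite programming.

## 1. Introduction

Buyers of vaccines and seasonal goods often commit to a whole delivery schedule while knowing little about demand beyond its mean and variance. Scarf (1958) found the worst-case expected cost of such a commitment for one period. Xue, Li and Rujeerapaiboon (2023) posed the multi-period problem, expressed its cost as a conic program with $2^T$ constraints, and gave approximations of polynomial size. Their worst-case demands turned out to be almost perfectly correlated over long stretches. They therefore also considered uncorrelated demands, as a proxy for independence, and again obtained $2^T$ constraints.

This leaves two questions. Is the exponential size necessary? And which way of excluding serial dependence gives a model that can be solved exactly? Table 1 answers both. Each row is a stronger assumption than the row above it.

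| Dependence between demands | Computing the worst-case cost | Size of an exact semidefinite model |
|---|---|---|
| Arbitrary | polynomial | $O(T^2)$ |
| Uncorrelated | strongly NP-hard | at least $2^{T^{\Omega(1)}}$ |
| Unpredictable (martingale difference) | polynomial | $O(T^2)$ |
| Independent, or i.i.d. | strongly NP-hard | at least $2^{T^{\Omega(1)}}$, if one exists |

**Table 1 Complexity of the mean-variance model for demands unrestricted in sign. The two hard rows also hold for non-negative demands.**

The first row is elementary and is included for comparison. Our contributions are the following.

- We prove hardness for uncorrelated and for independent demands with one product and fixed, time-invariant parameters. The delivery schedule is the only input. If purchase prices vary over time, then choosing a near-optimal schedule is also NP-hard, even without capacities.
- We prove an unconditional lower bound on the size of semidefinite models. In particular, the exact formulation of Xue et al. (2023, Theorem 9) has no replacement of polynomial size.
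- We give an exact compact semidefinite program for unpredictable demands of unrestricted sign. This model is safe when demands are independent, and it is never more conservative than the exact uncorrelated model.
- We locate the accuracy threshold for uncorrelated demands of unrestricted sign. For every fixed $\varepsilon>0$, error $\varepsilon T^{3/2}$ is attainable in polynomial time, whereas error $T^{3/2-\varepsilon}$ is NP-hard.

The hardness proofs rest on one observation. When demands are uncorrelated, the variance of cumulative demand is known, so subtracting its square from the cost changes the expectation only by a constant. A convex inventory cost can then act as a non-convex penalty that confines cumulative demand to a finite set of our choice.

### 1.1. Literature review

Bertsimas et al. (2010) showed that two-stage problems with a random right-hand side of known mean and covariance are NP-hard. Hanasusanto et al. (2015) proved hardness for the multi-item newsvendor problem, and Natarajan and Teo (2017) related such bounds to the Boolean quadric polytope. In these hardness results the recourse matrix or the covariance matrix is part of the input. They do not cover our model, where both matrices are determined by $T$. Tractable cases with marginal or block-diagonal moment information were found by Mak et al. (2015) and Padmanabhan et al. (2021).

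Moment bounds under independence go back to Hoeffding (1955). De la Peña et al. (2004) bounded option payoffs under independence, and Moucer et al. (2024) developed convex relaxations of the general non-convex problem. We know of no earlier hardness proof for the mean-variance bound on convex functions of i.i.d. partial sums. The #P-hardness result of Halman et al. (2009) concerns a different task, in which the demand distributions are given.

Xin and Goldberg (2022) and Leng et al. (2026) studied adaptive ordering when demand itself is a martingale. In our tractable model the martingale is the centered cumulative demand, and its variances are prescribed. We use the theorem of Strassen (1965) in the manner of the literature on option bounds (Bertsimas and Bushueva 2006, Davis and Hobson 2007). Semidefinite constraints combined with upper bounds on cross moments also appear in Burer et al. (2025). Our size bound is a reduction to the lower bound of Lee et al. (2015).

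Section 2 states the model and the main theorem. Section 3 treats the tractable cases, Section 4 proves hardness, and Section 5 gives the approximation scheme. One proof is deferred to the appendix.

**Notation:** Vectors and matrices are in boldface, $\mathbf 1$ is the vector of ones, and $s^+=\max\{s,0\}$. The symmetric matrices of order $d$ form the set $\mathbb S^d$, and $\succeq$ is the semidefinite order.

## 2. Mean-variance inventory model and its complexity

Fix positive rational unit purchasing, holding and backlogging costs $c,h,b$, and a positive rational mean $\mu$ and standard deviation $\sigma$. The inventory starts empty. Under a contract $\boldsymbol x\in\mathbb R^T_+$ and demands $\boldsymbol\xi\sim\mathbb P$, the inventory level is $I_t=\sum_{s\le t}(x_s-\xi_s)$ and the expected cost is

$$C(\boldsymbol x,\mathbb P)=c\mathbf 1^\top\boldsymbol x+\sum_{t=1}^T\mathbb E_{\mathbb P}\max\{hI_t,-bI_t\}.$$

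For an ambiguity set $\mathcal Q$, let $f_{\mathcal Q}(\boldsymbol x)=\sup_{\mathbb P\in\mathcal Q}C(\boldsymbol x,\mathbb P)$. We consider

$$\mathcal P\supseteq\mathcal P^\perp\supseteq\mathcal P^{\rm M}\supseteq\mathcal P^{\rm ind}\supseteq\mathcal P^{\rm iid}.$$

The set $\mathcal P$ contains all distributions on $\mathbb R^T$ whose marginals have mean $\mu$ and variance $\sigma^2$. In $\mathcal P^\perp$ the demands are also uncorrelated. These are the sets of Xue et al. (2023). In $\mathcal P^{\rm M}$ the demands are *unpredictable*, meaning that $\mathbb E[\xi_t\mid\xi_1,\dots,\xi_{t-1}]=\mu$. In the last two sets they are independent and i.i.d., respectively. A subscript $+$ restricts a set to non-negative demands.

Put $\eta_t=(\xi_t-\mu)/\sigma$, $S_t=\sum_{s\le t}\eta_s$ and $z_t=\sum_{s\le t}(x_s-\mu)/\sigma$. Then

$$C(\boldsymbol x,\mathbb P)=c\mathbf 1^\top\boldsymbol x+h\sigma\mathbf 1^\top\boldsymbol z+(h+b)\sigma\,G(\boldsymbol z,\mathbb P),\qquad G(\boldsymbol z,\mathbb P)=\sum_{t=1}^T\mathbb E_{\mathbb P}(S_t-z_t)^+. \tag{1}$$

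A *semidefinite model of size $d$* is an affine map $\mathbf M(\boldsymbol x,w,\boldsymbol u)\in\mathbb S^d$, where $w$ is a scalar and $\boldsymbol u$ has any finite dimension. Its value at $\boldsymbol x$ is $\inf\{w:\mathbf M(\boldsymbol x,w,\boldsymbol u)\succeq\mathbf 0\text{ for some }\boldsymbol u\}$. Linear and second-order cone constraints are included as diagonal blocks.

**Theorem 1 (Intractability).** *Fix $\varepsilon\in(0,1/2)$. Suppose that $\mathcal P^\perp_+\subseteq\mathcal Q\subseteq\mathcal P^\perp$ for every $T$, or that $\mathcal P^{\rm iid}_+\subseteq\mathcal Q\subseteq\mathcal P^{\rm ind}$ for every $T$.*

*(i) Given a rational $\boldsymbol x\in[\mu/2,3\mu/2]^T$, it is strongly NP-hard to compute $f_{\mathcal Q}(\boldsymbol x)$ within additive error $T^{3/2-\varepsilon}$.*

*(ii) There is $a>0$ such that, for all large $T$, every semidefinite model whose value is within $T^{3/2-\varepsilon}$ of $f_{\mathcal Q}$ throughout $[\mu/2,3\mu/2]^T$ has size at least $2^{T^a}$.*

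*(iii) If $c$ is replaced by rational prices $c_1,\dots,c_T\ge0$ given in the input, then it is NP-hard under Turing reductions to find a contract whose worst-case cost is within $1$ of the minimum over $\mathbb R_+^T$.*

Part (iii) needs the varying prices. We make no hardness claim about minimizing over $\mathbb R^T_+$ at a constant price, a problem whose only input is $T$.

## 3. Efficiently solvable cases

**Theorem 2 (Unpredictable demands).** *For every $\boldsymbol z\in\mathbb R^T$, the supremum of $G(\boldsymbol z,\mathbb P)$ over $\mathcal P^{\rm M}$ equals the optimal value of*

$$\begin{aligned}\text{maximize}\quad&\sum_{t=1}^T(y_{tt}-p_tz_t)\\ \text{subject to}\quad&\boldsymbol p,\boldsymbol y_1,\dots,\boldsymbol y_T\in\mathbb R^T,\ \boldsymbol\Pi\in\mathbb S^T\\ &\Pi_{ij}\le p_i&&\forall i,j\\ &\boldsymbol\Pi\succeq\boldsymbol p\boldsymbol p^\top+\boldsymbol y_t\boldsymbol y_t^\top/t&&\forall t\\ &y_{ts}\ge y_{ss}&&\forall s<t,\end{aligned}\tag{2}$$

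*where $y_{ts}$ is component $s$ of $\boldsymbol y_t$.*

*Proof.* Let $U$ be uniform on $[0,1]$. Given $\mathbb P\in\mathcal P^{\rm M}$, put $p_s=\mathbb P(S_s>z_s)$ and $e_s=1_{\{U\le p_s\}}$. Let $Z_t$ be a non-increasing function of $U$ with the law of $S_t$, and set $\boldsymbol\Pi=\mathbb E[\boldsymbol e\boldsymbol e^\top]$ and $\boldsymbol y_t=\mathbb E[Z_t\boldsymbol e]$. Clearly $\Pi_{ij}\le p_i$. The matrix constraints are Bessel's inequality for the orthonormal pair $1,Z_t/\sqrt t$. No event of probability $p_s$ carries a larger integral of $S_t$ than $y_{ts}$, so the martingale property gives

$$y_{ts}\ge\mathbb E[S_t1_{\{S_s>z_s\}}]=\mathbb E[S_s1_{\{S_s>z_s\}}]=y_{ss}\qquad\forall s<t.$$

This point is therefore feasible, and its objective value is $G(\boldsymbol z,\mathbb P)$.

Conversely, take any feasible point. Since $p_s^2+y_{ss}^2/s\le p_s$, we have $p_s\in[0,1]$, and $y_{ss}=0$ if $p_s\in\{0,1\}$. Let $L_t$ be the least concave function on $[0,1]$ lying above the points $(0,0)$, $(1,0)$ and $(p_s,y_{ss})$, $s\le t$. The variable $Z_t=L_t'(U)$ has mean zero and can be written as

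$$Z_t=\sum_{s\le t}\omega_s(1_{\{U\le p_s\}}-p_s).$$

Here $\boldsymbol\omega\ge\mathbf 0$ records the drops in slope, and $\omega_s>0$ only if $s\le t$ and $L_t(p_s)=y_{ss}$. Computing $V_t=\mathbb EZ_t^2$ in two ways gives

$$V_t=\sum_s\omega_sL_t(p_s)\le\boldsymbol\omega^\top\boldsymbol y_t,\qquad V_t=\sum_{i,j}\omega_i\omega_j(\min\{p_i,p_j\}-p_ip_j)\ge\frac{(\boldsymbol\omega^\top\boldsymbol y_t)^2}{t}.$$

Hence $V_t\le t$. Moreover, $\mathbb E(Z_t-z)^+=\max_{p\in[0,1]}\{L_t(p)-pz\}$. As $L_1\le\dots\le L_T$, the laws $\nu_t$ of $Z_t$ increase in convex order, and $\mathbb E(Z_t-z_t)^+\ge y_{tt}-p_tz_t$.

It remains to raise the variances. Let $\nu_{T+1}$ be the law of $Z_T$ plus an independent centered variable of variance $T$. Define $\nu_\tau$ for $\tau\in[1,T+1]$ by linear interpolation. This family increases in convex order and has continuous variance. Let $\tau(t)$ be the largest parameter at which the variance equals $t$. It exists, increases with $t$, and satisfies $\tau(t)\ge t$.

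By Strassen (1965), laws that increase in convex order are the marginals of a martingale. A martingale with marginals $\nu_{\tau(t)}$ has centered increments of variance one. It defines $\mathbb P\in\mathcal P^{\rm M}$ with $G(\boldsymbol z,\mathbb P)\ge\sum_t(y_{tt}-p_tz_t)$. □

For arbitrary dependence, the familiar comonotone coupling suffices.

**Proposition 1.** *The supremum of $G(\boldsymbol z,\mathbb P)$ over $\mathcal P$ is the maximum of $\sum_t\sum_{s\ge t}y_{ts}-\boldsymbol p^\top\boldsymbol z$ subject to $\Pi_{ij}\le p_i$ and $\boldsymbol\Pi\succeq\boldsymbol p\boldsymbol p^\top+\boldsymbol y_t\boldsymbol y_t^\top$ for all $i,j,t$.*

*Proof.* Given $\mathbb P$, take $e_s=1_{\{S_s>z_s\}}$, $\boldsymbol p=\mathbb E\boldsymbol e$, $\boldsymbol\Pi=\mathbb E[\boldsymbol e\boldsymbol e^\top]$ and $\boldsymbol y_t=\mathbb E[\eta_t\boldsymbol e]$. This is a feasible point of value $G(\boldsymbol z,\mathbb P)$.

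Given a feasible point, take $e_s=1_{\{U\le p_s\}}$. The standard deviation of $\sum_{s\ge t}e_s$ is then at least $\sum_{s\ge t}y_{ts}$. Let $\eta_t$ be this random sum standardized, or any standardized variable if the sum is constant. Then $G\ge\sum_s\mathbb E[e_s(S_s-z_s)]\ge\sum_t\sum_{s\ge t}y_{ts}-\boldsymbol p^\top\boldsymbol z$. □

**Corollary 1.** *For $\mathcal Q\in\{\mathcal P,\mathcal P^{\rm M}\}$, the function $f_{\mathcal Q}$ has an exact semidefinite model of size $O(T^2)$. It can be evaluated, and minimized over $\mathbb R^T_+$, to accuracy $\delta$ in time polynomial in $T$, the input length and $\log(1/\delta)$. This remains true with time-varying non-negative prices.*

*Proof.* By Schur complements, each program has $T$ blocks of order $T+2$ and $O(T^2)$ variables and linear constraints. Its feasible set is polynomially bounded. It contains a ball of inverse-polynomial radius around $\boldsymbol p=\mathbf 1/2$, $\boldsymbol\Pi=\mathbf 1\mathbf 1^\top/4+\mathbf I/8$, $y_{ts}=1_{\{s<t\}}/(4T)$. The contract enters only the objective, and does so affinely, so conic duality yields the model.

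The ellipsoid method evaluates $f_{\mathcal Q}$, and it minimizes a convex function from such evaluations (Grötschel et al. 1988). The search region is bounded because $f_{\mathcal Q}(\boldsymbol x)\ge h(\mathbf 1^\top\boldsymbol x-\mu T)$. □

## 4. Intractable cases

### 4.1. Contracts that act as penalties

A *penalty system of size $H$*, with $H$ an integer, consists of

- integers $0<v_0<\dots<v_K\le H$,
- non-empty sets $A_k\subseteq\mathbb Z\cap[-H,H]$ for $k=0,\dots,K$, and
- *tolls* $r_k:A_k\to\mathbb R$ with $|r_k(a)-r_k(a')|\le(a-a')^2$.

Given a positive integer $N$ with $Nv_K\le T$, define

$$X_k=\frac{S_{Nv_k}}{\sqrt N},\qquad\Psi_k(s)=\min_{a\in A_k}\{(s-a)^2+r_k(a)\},\qquad\operatorname{Pen}(\mathbb P)=\sum_{k=0}^K\mathbb E_{\mathbb P}\Psi_k(X_k).$$

**Lemma 1.** *Let $B\ge\max\{5H,4\sigma/\mu\}$ and $\kappa\ge10$ be integers, let $N=B^{2\kappa}$, and let $2HN\le T\le4HN$. Put $\Gamma=\frac12(h+b)\sigma N^{3/2}B^{-2}$. There are a contract $\boldsymbol x\in[\mu/2,3\mu/2]^T$ and a number $\Lambda$, both affine in the tolls and computable in polynomial time, such that*

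$$|C(\boldsymbol x,\mathbb P)-\Lambda+\Gamma\operatorname{Pen}(\mathbb P)|\le34\,\Gamma H^3/B\qquad\forall\,\mathbb P\in\mathcal P^\perp.$$

*Proof.* Write $A_k=\{a_1<\dots<a_J\}$. Then $s^2-\Psi_k(s)=\max_j\{2a_js-a_j^2-r_k(a_j)\}$. Consecutive lines in this maximum cross at

$$\frac{a_j+a_{j+1}}2+\frac{r_k(a_{j+1})-r_k(a_j)}{2(a_{j+1}-a_j)}\in[a_j,a_{j+1}],$$

so the crossings are ordered. List the $j$th crossing $a_{j+1}-a_j$ times. This gives at most $2H$ numbers $\zeta_{kl}\in[-H,H]$, affine in the tolls, with

$$s^2-\Psi_k(s)=2a_1s-a_1^2-r_k(a_1)+2\sum_l(s-\zeta_{kl})^+.$$

Under every $\mathbb P\in\mathcal P^\perp$ we have $\mathbb EX_k=0$ and $\mathbb EX_k^2=v_k$. Thus

$$2\sum_l\mathbb E(X_k-\zeta_{kl})^+=v_k+a_1^2+r_k(a_1)-\mathbb E\Psi_k(X_k).\tag{3}$$

We build $\boldsymbol z$ from three kinds of periods. During *parking*, $z_t=\bar z:=\sqrt NB^3$. A *plateau* holds $z_t=\sqrt N\zeta_{kl}$ for $NB^{-2}$ periods. A *ramp* interpolates linearly between two levels over $NB^{-6}$ periods.

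Start with a ramp from $z_0=0$ to $\bar z$, and park. After each period $Nv_k$, visit the plateaus of all $\zeta_{kl}$ in turn, joined by ramps, and then ramp back to parking. Each such excursion lasts at most $5HNB^{-2}\le N$ periods, so the excursions are disjoint and end by period $T$. We have $|z_t|\le\bar z$ and $|z_t-z_{t-1}|\le2B^9/\sqrt N\le2/B$. Hence $x_t=\mu+\sigma(z_t-z_{t-1})$ lies in $[\mu/2,3\mu/2]$.

There are at most $2H^2$ plateaus and $4H^2$ ramps. We estimate $G$ on each kind of period.

- Since $(s-\bar z)^+\le s^2/(4\bar z)$, parking contributes at most $T^2/(4\bar z)\le4H^2N^{3/2}B^{-3}$.
- A ramp period contributes at most $\sqrt T+\bar z\le2\bar z$. All ramps contribute at most $8H^2N^{3/2}B^{-3}$.
- On a plateau of excursion $k$, we have $\mathbb E|S_t-S_{Nv_k}|\le\sqrt{5HN}/B$. Replacing $S_t$ by $S_{Nv_k}$ on all plateaus changes $G$ by at most $5H^3N^{3/2}B^{-3}$.

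Therefore

$$\Big|G(\boldsymbol z,\mathbb P)-N^{3/2}B^{-2}\sum_{k,l}\mathbb E(X_k-\zeta_{kl})^+\Big|\le17H^3N^{3/2}B^{-3}.$$

Substituting this and (3) into (1) proves the claim. □

We now fix the hard problem. For $n\ge2$, let $\mathcal B_n$ be the box of polynomials

$$q(\boldsymbol\chi)=q_0+\sum_{i<j}q_{ij}\chi_i\chi_j,\qquad|q_0|,|q_{ij}|\le\frac1{4n^2}.$$

Write $\min q$ for the minimum over $\{\pm1\}^n$, where $|q|\le1/4$, and put $\gamma=1/(8n^4)$.

An *encoding for the pair $(\mathcal Q_1,\mathcal Q_2)$* gives, for each $n$, a penalty system whose tolls are affine in $q\in\mathcal B_n$, an affine function $\tau(q)$, and a number $\delta>0$. These must be computable in time polynomial in $n$, and $H$, $1/\delta$ and a common denominator of all coefficients must be polynomially bounded. For all $N\ge16\sigma^2/\mu^2$ and $T\ge Nv_K$, we require:

**(a)** if $\min q\ge0$, then $\operatorname{Pen}(\mathbb P)\ge\tau(q)$ for every $\mathbb P\in\mathcal Q_2$;

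**(b)** if $\min q\le-\gamma$, then $\operatorname{Pen}(\mathbb P)\le\tau(q)-\delta$ for some $\mathbb P\in\mathcal Q_1$.

### 4.2. Uncorrelated demands

We first show that uncorrelated block totals can be spread over individual periods.

**Lemma 2.** *Split an initial part of the horizon into blocks of lengths $\ell_k$. Let $\Delta_k$ be centered, uncorrelated variables with $\mathbb E\Delta_k^2=\ell_k$. Under some $\mathbb P\in\mathcal P^\perp$, the block sums of $\boldsymbol\eta$ have the joint law of the $\Delta_k$. If $|\Delta_k|\le3\sqrt{\ell_k}$ and $\ell_k\ge16\sigma^2/\mu^2$ for all $k$, we may take $\mathbb P\in\mathcal P^\perp_+$.*

*Proof.* Choose a period $t_k$ uniformly from block $k$, independently of everything else. Within the block, set

$$\eta_t=\Delta_k/\ell_k+\sqrt{\ell_k}\,(1_{\{t=t_k\}}-1/\ell_k).$$

The block sum is $\Delta_k$. The covariance of $\eta_s$ and $\eta_t$ is $1/\ell_k+(1_{\{s=t\}}-1/\ell_k)$ within a block and zero across blocks. Under the extra assumptions, $\eta_t\ge-4/\sqrt{\ell_k}\ge-\mu/\sigma$. In the remaining periods, use independent demands on $\{0,\mu+\sigma^2/\mu\}$ with mean $\mu$. □

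The encoding sends cumulative demand into one of many lanes. One lane permits every sequence of $\pm1$ steps, and each other lane permits just one. The correlations created in the free lane must be cancelled in the other lanes, where the tolls measure them.

**Proposition 2.** *There is an encoding for $(\mathcal P^\perp_+,\mathcal P^\perp)$.*

*Proof.* Take $\boldsymbol\omega^1,\dots,\boldsymbol\omega^M\in\{\pm1\}^n$, with $M\le(2n)^4$, over which every product of one to four distinct coordinates averages to zero. Such a list is obtained by evaluating all polynomials of degree at most three at $n$ points of the field with $2^{\lceil\log_2n\rceil}$ elements and keeping one bit of each value (see Alon et al. 1986).

Let $L=2n+2$. For $0<|j|\le3M$, let $\boldsymbol\omega(j)=\boldsymbol\omega^m$, where $m\equiv|j|\pmod M$. For $k=0,\dots,n$, set $v_k=(LM)^2+k$ and

$$A_k=\{-k,-k+2,\dots,k\}\cup\Big\{Lj+\sum_{i\le k}\omega_i(j):0<|j|\le3M\Big\}.$$

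The first set forms lane $0$, and the point indexed by $j$ belongs to lane $j$. Points in different lanes are at least $2$ apart, even for different $k$. All points of $A_k$ have the parity of $k$.

Put $\theta=1/n^2$ and $\beta=\theta\gamma/(50n^2)$. The only non-zero tolls are $r_0(Lj)=-\beta q(\boldsymbol\omega(j))$ for $j\ne0$. This is a penalty system of size $v_n$. Define

$$\tau(q)=-\beta q_0-25n^2\beta^2,\qquad\delta=\beta\theta\gamma/2.$$

*Property (a).* Let $Y_k\in A_k$ attain the minimum in $\Psi_k(X_k)$, and put $\rho^2=\sum_k\mathbb E(X_k-Y_k)^2$. Then $\operatorname{Pen}=\rho^2+\mathbb Er_0(Y_0)$. The claim is immediate if $\rho>1$, so assume $\rho\le1$.

The increments $X_k-X_{k-1}$ are orthonormal, and $\chi_k=Y_k-Y_{k-1}$ is within $2\rho$ of $X_k-X_{k-1}$ in $L^2$. Hence $|\mathbb E\chi_i\chi_j-1_{\{i=j\}}|\le8\rho$. With $W=\sum_k(\chi_k^2-1)$, we obtain

$$\mathbb Eq(\boldsymbol\chi)\le q_0+2\rho,\qquad\mathbb EW\le8n\rho.$$

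We claim that, pointwise,

$$-r_0(Y_0)/\beta\le q(\boldsymbol\chi)+W.\tag{4}$$

Every $\chi_k$ is odd, so either $W=0$ or $W\ge8$. If $W=0$, the path $Y$ stays in one lane. In a lane $j\ne0$ we have $\boldsymbol\chi=\boldsymbol\omega(j)$, and (4) is an equality. In lane $0$, (4) follows from $\min q\ge0$. If $W\ge8$, the left side is at most $1/4$, while

$$|q(\boldsymbol\chi)|\le\frac{1+n(W+n)/2}{4n^2}\le\frac{W+3}8.$$

So (4) holds in this case too. Taking expectations gives $\operatorname{Pen}\ge-\beta q_0+\rho^2-10n\beta\rho\ge\tau(q)$.

*Property (b).* Let $q(\boldsymbol\chi^\star)\le-\gamma$. With probability $\theta$, start at $X_0=0$ and take the steps $\boldsymbol\chi=\pm\boldsymbol\chi^\star$, with a fair sign. With probability

$$p_m=\frac1M\Big(1-\theta-\theta\sum_{i<j}\chi_i^\star\chi_j^\star\omega_i^m\omega_j^m\Big)\ge0,$$

take the steps $\boldsymbol\chi=\boldsymbol\omega^m$. In this case start at $\pm L(m+2M)$ with probability $\alpha$ and at $\pm Lm$ otherwise, again with a fair sign. Then $X_k=X_0+\sum_{i\le k}\chi_i$ always lies in $A_k$.

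The averaging property of the list gives $\sum_mp_m=1-\theta$, $\mathbb E\chi_i=0$, and

$$\mathbb E\chi_i\chi_j=\theta\chi_i^\star\chi_j^\star-\theta\chi_i^\star\chi_j^\star=0\qquad\forall i\ne j.$$

The fair signs give $\mathbb E[X_0\mid\boldsymbol\chi]=0$. Finally, $\mathbb EX_0^2\le v_0$ when $\alpha=0$, and $\mathbb EX_0^2\ge4(1-\theta)v_0\ge v_0$ when $\alpha=1$. Choose $\alpha$ so that $\mathbb EX_0^2=v_0$.

Since $|X_0|\le3\sqrt{v_0}$, Lemma 2 realizes this process by some $\mathbb P\in\mathcal P^\perp_+$. For this distribution,

$$\operatorname{Pen}\le\mathbb Er_0(X_0)=-\beta\big(\mathbb Eq(\boldsymbol\chi)-\theta q(\boldsymbol\chi^\star)\big)\le-\beta q_0-\beta\theta\gamma=\tau(q)-\delta.\qquad\square$$

### 4.3. Independent demands

Independent demands cannot follow lanes, so a different mechanism is needed. We force almost all the variance into rare surges of prescribed sizes, and we charge a toll when two surges occur. The expected toll is a quadratic form in the surge frequencies. Quadratic forms on a simplex are a source of hardness that goes back to Motzkin and Straus (1965).

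**Proposition 3.** *There is an encoding for $(\mathcal P^{\rm iid}_+,\mathcal P^{\rm ind})$.*

*Proof.* Constants hidden in $O(\cdot)$ are absolute in this proof.

*Step 1 (a quadratic form).* For a probability vector $\boldsymbol u\in\mathbb R^{2n}_+$ and $i\le n$, put $w_i=n(u_i-u_{n+i})$ and $m_i=n(u_i+u_{n+i})$. Define

$$F(\boldsymbol u)=q(\boldsymbol w)+\rho^2/\gamma,\qquad\rho=\|\boldsymbol m-\mathbf 1\|_2.$$

Every sign vector occurs as $\boldsymbol w$ with $\rho=0$. So $\min q\le-\gamma$ implies $\min F\le-\gamma$.

If $\min q\ge0$, then $q\ge0$ on $[-1,1]^n$ because $q$ is affine in each variable. Let $\bar{\boldsymbol w}$ be the projection of $\boldsymbol w$ on this cube. Since $|w_i|\le m_i$, we have $\|\boldsymbol w-\bar{\boldsymbol w}\|_1\le\sqrt n\rho$ and $\|\boldsymbol w\|_1\le n$. Thus

$$|q(\boldsymbol w)-q(\bar{\boldsymbol w})|\le\|\boldsymbol w-\bar{\boldsymbol w}\|_1\|\boldsymbol w\|_1/(4n^2)\le\rho,$$

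and $F\ge-\rho+\rho^2/\gamma\ge-\gamma/4$.

Using $\mathbf 1^\top\boldsymbol u=1$ and $\rho^2=\sum_im_i^2-n$, write $F=\boldsymbol u^\top\mathbf F\boldsymbol u$. Here $\mathbf F$ is symmetric and affine in $q$, with entries of magnitude at most $2n^2/\gamma$. Put $\beta=\gamma/(32n^2)$ and $\mathbf R=\mathbf 1\mathbf 1^\top/3+\beta\mathbf F$. The entries of $\mathbf R$ lie in $[1/4,1/2]$, and $R^\star=\min_{\boldsymbol u}\boldsymbol u^\top\mathbf R\boldsymbol u$ satisfies

$$\min q\ge0\ \Rightarrow\ R^\star\ge\tfrac13-\tfrac14\beta\gamma,\qquad\min q\le-\gamma\ \Rightarrow\ R^\star\le\tfrac13-\beta\gamma.\tag{5}$$

*Step 2 (the penalty).* Let $D\ge36n^3$ be an integer, and put $\lambda=D^{-8}$ and $v=D^2\lambda$. The surge sizes are

$$d_i=D+i+4ni^2\in[D+1,D+18n^3],\qquad i=1,\dots,2n.$$

The sum $d_i+d_j$ determines $i+j$ and $i^2+j^2$, and hence the pair $\{i,j\}$. It also exceeds every single surge size. Let

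$$A=\big(\lambda^2\mathbb Z\cap[-2D\lambda,0]\big)\cup\{d_i\}_i\cup\{d_i+d_j\}_{i\le j}.$$

Set $r(d_i+d_j)=R_{ij}$ and $r=0$ elsewhere, and let $\Psi(s)=\min_{a\in A}\{(s-a)^2+r(a)\}$.

Multiplying the points by $D^{16}$ and the tolls by $D^{32}$ gives a penalty system with $K=0$ and $v_0=H=D^{26}$. With $N'=Nv_0$, its penalty is $D^{32}\,\mathbb E\Psi(X)$, where

$$X=Y_1+\dots+Y_{N'},\qquad Y_t=\sqrt{v/N'}\,\eta_t.$$

*Step 3 (lower bound for independent demands).* We show that

$$\mathbb E\Psi(X)\ge\tfrac12\lambda^2\big(R^\star-O(n^3/D)\big)\qquad\forall\,\mathbb P\in\mathcal P^{\rm ind}.\tag{6}$$

We may assume $\mathbb E\Psi(X)\le\lambda^2$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac1{32},\frac1{32}]$ and vanishes outside $[-\frac1{16},\frac1{16}]$. Put

$$\phi(s)=s^2\Big(1-\sum_i\psi(s-d_i)\Big).$$

Then $\phi\ge0$, $\phi(0)=\phi'(0)=0$ and $\|\phi'''\|_\infty=O(D^2)$.

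We also have $\phi\le O(D^2)(\Psi+\lambda^2)$. To see this, let $a$ attain the minimum in $\Psi(s)$, so that $s^2\le2\Psi(s)+2a^2$. If $a\le0$, then $a^2\le4D^2\lambda^2$. If $a>0$, then $a\le3D$, and either $\phi(s)=0$ or $\Psi(s)\ge2^{-10}$. It follows that $\mathbb E\phi(X)=O(D^2\lambda^2)$.

Next we telescope, as in Lindeberg's method. Taylor's formula gives

$$|\phi(s+y)-\phi(s)-\phi'(s)y-\phi(y)|=y^2\Big|\int_0^1(1-u)\big(\phi''(s+uy)-\phi''(uy)\big)du\Big|\le\tfrac12\|\phi'''\|_\infty|s|y^2.$$

Apply this with $s=Y_1+\dots+Y_{t-1}$ and $y=Y_t$, take expectations using independence, and sum over $t$. We obtain

$$\sum_t\mathbb E\phi(Y_t)\le\mathbb E\phi(X)+O(D^2v^{3/2})=O(v/D).\tag{7}$$

Say that period $t$ has a *surge of type $i$* if $|Y_t-d_i|\le1/16$. Denote its probability by $p_{ti}$, and put $\boldsymbol\nu=\sum_t\boldsymbol p_t$. Outside surges, $\phi(Y_t)=Y_t^2$. By (7), surges therefore account for all but $O(v/D)$ of $\sum_t\mathbb EY_t^2=v$. During a surge, $D^2\le Y_t^2\le D^2(1+O(n^3/D))$. Hence

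$$\lambda(1-O(n^3/D))\le\mathbf 1^\top\boldsymbol\nu\le\lambda,\qquad\mathbf 1^\top\boldsymbol p_t\le\lambda/N'.$$

For $s<t$ and types $i,j$, consider the event that periods $s$ and $t$ have surges of these types, no other period has a surge, and the other $Y$'s sum to at most $1/8$ in magnitude. These events are disjoint. By independence, the union bound and Chebyshev's inequality, each has probability at least $p_{si}p_{tj}(1-\lambda-64v)$.

On this event, $X$ is within $1/4$ of $d_i+d_j$ and at least $3/4$ from every other point of $A$. So $\Psi(X)\ge R_{ij}$. Summing over the events gives

$$\mathbb E\Psi(X)\ge\tfrac12(1-65v)\Big(\boldsymbol\nu^\top\mathbf R\boldsymbol\nu-\sum_t\boldsymbol p_t^\top\mathbf R\boldsymbol p_t\Big).$$

The subtracted sum is at most $\lambda^2/N'\le\lambda^2/D$. This proves (6).

*Step 4 (upper bound with i.i.d. demands).* Let $\boldsymbol u$ attain $R^\star$. Take i.i.d. variables $J_t$ that equal $d_i$ with probability $\theta u_i/N'$ and are zero otherwise, and put $Y_t=J_t-\mathbb EJ_t$. The quantity $N'\operatorname{Var}(J_t)$ vanishes at $\theta=0$ and is at least $\lambda(1-\lambda)(D+1)^2\ge v$ at $\theta=\lambda$. Choose $\theta\le\lambda$ so that it equals $v$. Then $\eta_t\ge-2\sqrt{\lambda/N'}\ge-\mu/\sigma$, so using this law in all $T$ periods gives a member of $\mathcal P^{\rm iid}_+$.

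Let $Q$ count the non-zero $J_t$ with $t\le N'$. The total drift $N'\mathbb EJ_t$ lies in $[0,2D\lambda]$. Therefore:

- if $Q=0$, then $\Psi(X)\le\lambda^4$;
- if $Q=1$, which has probability at most $\lambda$, then $\Psi(X)\le4D^2\lambda^2$;
- the event $Q=2$ contributes at most $\frac12\lambda^2(R^\star+4D^2\lambda^2)$ to $\mathbb E\Psi(X)$;
- if $Q\ge3$, then $\Psi(X)\le X^2\le6D^2Q(Q-1)(Q-2)$, and the last expression has mean at most $6D^2\lambda^3$.

Together these give

$$\mathbb E\Psi(X)\le\tfrac12\lambda^2\big(R^\star+O(1/D)\big).\tag{8}$$

Take $D$ to be a large constant multiple of $n^3/(\beta\gamma)$, so that the $O(\cdot)$ terms in (6) and (8) are at most $\beta\gamma/4$. By (5), properties (a) and (b) hold with $\tau=\frac12D^{32}\lambda^2(\frac13-\frac12\beta\gamma)$ and $\delta=D^{32}\lambda^2\beta\gamma/8$. □

### 4.4. Hardness and the size of semidefinite models

For the size bound we need two results of Lee et al. (2015, Theorems 3.8 and 5.3), written here in sign variables. The *psd rank* of a non-negative matrix is the least $d$ such that its entries are inner products of positive semidefinite matrices of order $d$, one for each row and one for each column. A *pseudo-density of degree $k$* is a function $\mathcal D$ on $\{\pm1\}^m$ with $\mathbb E\mathcal D=1$ and $\mathbb E[\mathcal Dg^2]\ge0$ for all polynomials $g$ of degree at most $k/2$. Expectations here are uniform.

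**(L1)** Let $\varphi:\{\pm1\}^m\to[0,1]$ satisfy $\mathbb E[\mathcal D\varphi]<-\alpha$ for such a $\mathcal D$ and some $\alpha\in(0,1]$, and let $n\ge2m$. The matrix $\varphi(\boldsymbol\chi_I)$, indexed by $m$-subsets $I$ of $\{1,\dots,n\}$ and by $\boldsymbol\chi\in\{\pm1\}^n$, has psd rank at least

$$\Big(\frac{c_0\,\alpha n}{km^2\|\mathcal D\|_\infty\log n}\Big)^{k/4}\Big(\frac{\alpha}{\|\mathcal D\|_\infty}\Big)^{3/2}\sqrt{\mathbb E\varphi},$$

where $c_0>0$ is universal.

**(L2)** For odd $m\ge3$, there is a pseudo-density of degree $m$ with $\|\mathcal D\|_\infty\le m^{3/2}$ and $\mathbb E[\mathcal D\,(\sum_i\chi_i)^2]=0$.

*Proof of Theorem 1(i) and (ii).* Take the encoding of Proposition 2 or 3, as appropriate, and put $\kappa=\max\{10,\lceil2/\varepsilon\rceil\}$. Given $T$, let $B$ be the largest integer with $2HB^{2\kappa}\le T$, and let $N=B^{2\kappa}$. There is a polynomial $T_0(n)$ such that, for $T\ge T_0(n)$, the hypotheses of Lemma 1 and of the encoding hold, and

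$$34H^3/B\le\delta/4,\qquad\Gamma\delta/4\ge2T^{3/2-\varepsilon}.$$

The second inequality uses $T^{3/2-\varepsilon}\le(4H)^{3/2}N^{3/2}B^{-4}$.

Lemma 1 gives affine maps $\boldsymbol x(q)$ and $\Lambda(q)$. With $\vartheta(q)=\Lambda(q)-\Gamma(\tau(q)-\delta/2)$, we obtain

$$\begin{aligned}\min q\ge0\ &\Rightarrow\ f_{\mathcal Q}(\boldsymbol x(q))\le\vartheta(q)-2T^{3/2-\varepsilon},\\ \min q\le-\gamma\ &\Rightarrow\ f_{\mathcal Q}(\boldsymbol x(q))\ge\vartheta(q)+2T^{3/2-\varepsilon}.\end{aligned}\tag{9}$$

*Part (i).* Consider a graph on $n$ vertices with edge set $E$, and an integer $0\le k\le|E|$. The polynomial

$$q(\boldsymbol\chi)=\frac1{4n^4}\Big(k-\sum_{ij\in E}\frac{1-\chi_i\chi_j}2\Big)\tag{10}$$

belongs to $\mathcal B_n$. It has $\min q\le-\gamma$ if some cut has more than $k$ edges, and $\min q\ge0$ otherwise. Deciding between these cases is NP-hard (Garey et al. 1976). By (9) with $T=T_0(n)$, an estimate of $f_{\mathcal Q}(\boldsymbol x(q))$ within $T^{3/2-\varepsilon}$ decides it. Each entry of $\boldsymbol x(q)$ has a polynomially bounded numerator and denominator, so the hardness is strong.

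*Part (ii).* Let $\mathbf M$ be a model of size $d$ with the stated accuracy. The conditions

$$q\in\mathcal B_n,\qquad w\le\vartheta(q),\qquad\mathbf M(\boldsymbol x(q),w,\boldsymbol u)\succeq\mathbf 0$$

form one matrix inequality $\mathbf A(q,w,\boldsymbol u)\succeq\mathbf 0$ of order at most $d+2n^2+1$. By (9), every $q\in\mathcal B_n$ with $\min q\ge0$ extends to a feasible point, and every feasible point has $\min q>-\gamma$.

We use the standard factorization argument (see Gouveia et al. 2013). Restrict the variables to the affine hull of the feasible set, and compress $\mathbf A$ to its range at a relative interior point. The feasible set is unchanged, and the inequality becomes strictly feasible. For each sign vector $\boldsymbol\chi$, conic duality then gives $\mathbf Y_{\boldsymbol\chi}\succeq\mathbf 0$ and $y_{\boldsymbol\chi}\ge0$ such that, on the feasible set,

$$q(\boldsymbol\chi)+\gamma=\langle\mathbf A(q,w,\boldsymbol u),\mathbf Y_{\boldsymbol\chi}\rangle+y_{\boldsymbol\chi}.$$

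Hence the matrix $q(\boldsymbol\chi)+\gamma$, with rows indexed by those $q\in\mathcal B_n$ that have $\min q\ge0$, has psd rank at most $d+2n^2+2$.

For odd $m$ and $|I|=m$, its rows include the multilinear form of $q_I=((\sum_{i\in I}\chi_i)^2-1)/(4n^4)$. These rows are a common positive multiple of $\varphi(\boldsymbol\chi_I)$, where

$$\varphi(\boldsymbol\chi)=\frac{(\sum_{i=1}^m\chi_i)^2-1/2}{4m^2}\in[0,1].$$

By (L2), $\mathbb E[\mathcal D\varphi]=-1/(8m^2)$. Also $\mathbb E\varphi\ge1/(8m)$. Applying (L1) with $\alpha=1/(9m^2)$, $k=m$ and $n=m^7$ gives $d+2n^2+2\ge2^{\Omega(m)}$. The largest odd $m$ with $T_0(m^7)\le T$ is at least $T^{\Omega(1)}$, which proves (ii). □

Part (iii) is proved in the appendix.

## 5. Efficiently solvable approximation

For uncorrelated demands of unrestricted sign, grouping periods shows that the accuracy in Theorem 1 is essentially the weakest possible.

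**Theorem 3.** *For every integer $1\le K\le T$, there is a semidefinite model of size $(T+1)^{O(K)}$ whose value $\bar f$ satisfies*

$$0\le\bar f(\boldsymbol x)-f_{\mathcal P^\perp}(\boldsymbol x)\le\frac{2(h+b)\sigma T^{3/2}}{\sqrt K}\le\frac{4(h+b)}{\min\{h,b\}\sqrt K}\,f_{\mathcal P^\perp}(\boldsymbol x)\qquad\forall\boldsymbol x\in\mathbb R^T_+.$$

*For fixed $K$, it can be evaluated and minimized in polynomial time, in the sense of Corollary 1.*

*Proof.* Split the horizon into blocks ending at $t_k=\lceil kT/K\rceil$. Replacing $S_t$ by $S_{t_k}$ throughout each block $k$ changes $G$ by at most $T^{3/2}/\sqrt K$. By Lemma 2, $(S_{t_k})_k$ ranges over all centered vectors with covariance $\Sigma_{kl}=\min\{t_k,t_l\}$.

Let $m_{kj}(\boldsymbol z)$ be the sum of the $j$ smallest $z_t$ in block $k$, where $j$ runs from zero to the block length. The modified integrand is $\max_{\boldsymbol j}\sum_k(j_kS_{t_k}-m_{kj_k}(\boldsymbol z))$, a maximum of at most $(T+1)^K$ affine functions. Since $\boldsymbol\Sigma\succ\mathbf 0$, its worst-case expectation is the least expectation of a quadratic majorant (Isii 1962), namely

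$$\min\left\{\alpha+\langle\boldsymbol\Theta,\boldsymbol\Sigma\rangle:\begin{bmatrix}\boldsymbol\Theta&(\boldsymbol\beta-\boldsymbol j)/2\\(\boldsymbol\beta-\boldsymbol j)^\top/2&\alpha+\sum_km_{kj_k}(\boldsymbol z)\end{bmatrix}\succeq\mathbf 0\quad\forall\boldsymbol j\right\}.$$

Each $m_{kj}(\boldsymbol z)=\max_w\{jw-\sum_{t\in\text{block }k}(w-z_t)^+\}$ has a compact linear description of its hypograph. Adding $T^{3/2}/\sqrt K$ to the minimum and substituting into (1) gives the model and the additive bound.

The dual program splits $\operatorname{diag}(\boldsymbol\Sigma,1)$ into positive semidefinite parts. It is bounded, and the equal split is strictly feasible, so the argument of Corollary 1 applies. Finally, i.i.d. normal demands give

$$f_{\mathcal P^\perp}(\boldsymbol x)\ge\min\{h,b\}\,\sigma\sum_t\sqrt{2t/\pi}\ge\tfrac12\min\{h,b\}\,\sigma T^{3/2}.\qquad\square$$

## 6. Conclusions

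The two usual ways of excluding serial dependence, zero correlation and independence, both make the worst-case cost of an advance purchase contract intractable, even with one product and time-invariant data. The assumption of unpredictable demands lies between them and, for demands unrestricted in sign, has an exact compact model. A manager who believes in independence can use it as a safe bound that is at least as tight as every conservative approximation of the uncorrelated model.

Our lower bounds are asymptotic and use long horizons, so they are consistent with the small gaps that Xue et al. (2023) observed numerically. The complexity of the unpredictable model with non-negative demands remains open.

## Appendix. Omitted proof

*Proof of Theorem 1(iii).* We show that an algorithm for choosing contracts could be used to evaluate one. Take $\varepsilon=1/4$, the polynomial (10), and a sufficiently large $T\ge T_0(n)$ that is polynomial in $n$. Extend $\boldsymbol x(q)$ by zeros to a contract $\bar{\boldsymbol x}$ of length $T'=\lceil2+4h/b\rceil T$. Let $g$ be the worst-case expected holding and backlogging cost over $\mathcal Q$ at horizon $T'$. It is finite and convex on $\mathbb R^{T'}$. Constants in $O(\cdot)$ may now depend on $h,b,\mu,\sigma$.

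*Step 1 (it suffices to estimate $g(\bar{\boldsymbol x})$).* Every $\mathbb P\in\mathcal P^\perp$ satisfies

$$0\le\mathbb E(S_t-z)^+-(-z)^+\le\min\{\sqrt t,\ t/(4|z|)\}.\tag{11}$$

In the added periods, $z_t$ falls by $\mu/\sigma$ per period. By (11), their expected cost equals a known number up to $O(T\log T)$, uniformly in $\mathbb P$. Lemma 1 applies to the first $T$ periods, and the encodings are valid at horizon $T'$. The gap in (9) is of order $T^{5/4}$, so estimating $g(\bar{\boldsymbol x})$ within $O(T)$ still decides the cut problem.

*Step 2 ($\bar{\boldsymbol x}$ is optimal for some non-negative prices).* Under a fixed $\mathbb P$, the right derivative of the holding and backlogging cost in $x_s$ is

$$\sum_{t\ge s}\big(-b+(h+b)\mathbb P(S_t\le z_t)\big).$$

Each term lies in $[-b,h]$. At $\bar{\boldsymbol x}$ we have $z_T\le\sqrt NB^3\le T^{2/3}$. Near $\bar{\boldsymbol x}$, it follows that $z_t\le-\mu t/(3\sigma)$ for $t>2T$. By Chebyshev's inequality, each of these terms is at most $-b/2$. The choice of $T'$ then puts every derivative in $[-bT',0]$.

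The neighborhood does not depend on $\mathbb P$, so every subgradient of $g$ at $\bar{\boldsymbol x}$ lies in $-\mathcal C$, where $\mathcal C=[0,bT']^{T'}$. With $V(\boldsymbol c)=\min_{\boldsymbol x\ge\mathbf 0}\{\boldsymbol c^\top\boldsymbol x+g(\boldsymbol x)\}$, we conclude that

$$g(\bar{\boldsymbol x})=\max_{\boldsymbol c\in\mathcal C}\{V(\boldsymbol c)-\boldsymbol c^\top\bar{\boldsymbol x}\}.\tag{12}$$

*Step 3 (solving (12)).* Suppose an oracle returns contracts within $1$ of optimal. Round its output down to multiples of $T^{-3}$. The cost is $O(T)$-Lipschitz in the $1$-norm, so the result $\boldsymbol x(\boldsymbol c)$ is within $2$ of optimal for $\boldsymbol c\in\mathcal C$. Thus

$$V(\boldsymbol c')\le V(\boldsymbol c)+(\boldsymbol c'-\boldsymbol c)^\top\boldsymbol x(\boldsymbol c)+2\qquad\forall\boldsymbol c,\boldsymbol c'\in\mathcal C.\tag{13}$$

Moreover, $\|\boldsymbol x(\boldsymbol c)\|_1=O(T)$. Indeed, cumulative orders above $2\mu T'$ leave a backlog probability of $O(1/T)$. Capping them at that level therefore saves at least $\frac h2(\mathbf 1^\top\boldsymbol x-2\mu T')^+$ under every $\mathbb P$.

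By (13), $\boldsymbol x(\boldsymbol c)-\bar{\boldsymbol x}$ is a supergradient, with error $2$, of the concave objective in (12). Its squared norm is $O(T^2)$, and $\mathcal C$ has squared diameter $O(T^3)$. Run projected supergradient ascent for $T^5$ iterations with step size $T^{-2}$. By the standard bound, the average iterate $\hat{\boldsymbol c}$ has optimality gap at most

$$\frac{O(T^3)}{T^{-2}\,T^5}+T^{-2}\,O(T^2)+2=O(1).$$

*Step 4 (estimating $V(\hat{\boldsymbol c})$).* At $\boldsymbol c^0=bT'\mathbf 1$ it is optimal to order nothing. By (11), $V(\boldsymbol c^0)=b\mu T'(T'+1)/2+O(T)$. Put $\boldsymbol e=(\hat{\boldsymbol c}-\boldsymbol c^0)/T$ and $\boldsymbol c^i=\boldsymbol c^0+i\boldsymbol e$. Inequality (13) gives

$$\boldsymbol e^\top\boldsymbol x(\boldsymbol c^{i+1})-2\le V(\boldsymbol c^{i+1})-V(\boldsymbol c^i)\le\boldsymbol e^\top\boldsymbol x(\boldsymbol c^i)+2.$$

Summing over $i=0,\dots,T-1$ gives computable upper and lower bounds on $V(\hat{\boldsymbol c})-V(\boldsymbol c^0)$. They differ by $\boldsymbol e^\top(\boldsymbol x(\boldsymbol c^0)-\boldsymbol x(\hat{\boldsymbol c}))+4T=O(T)$. Polynomially many oracle calls thus determine $g(\bar{\boldsymbol x})$ within $O(T)$, and Step 1 completes the proof. □
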